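# A Short Proof of Uniform Global Asymptotic Stability for the Algorithm Uniting Nesterov and Heavy Ball Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the stability and rate theorem of Hustig-Schultz and Sanfelice for a hybrid algorithm that switches from Nesterov's method to the heavy ball method. One differential inequality yields the rates of both methods. Multiplying the resulting estimates along a solution then yields uniform global asymptotic stability. The theorem cannot be proved exactly as printed: examples show that its flow set, one constant, and one exponent each need correction. We prove the corrected theorem under the original assumptions, for all parameter values. We also recover the three printed conclusions on solutions and rates, for the unmodified algorithm, on an explicit parameter range that contains the tunings in the original examples.

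## 1 Introduction

### 1.1 Background and Motivation

Polyak's *heavy ball method* [2] for minimizing a convex function $L$ is modeled by

$$\ddot\xi+\lambda\dot\xi+\gamma\nabla L(\xi)=0, \tag{1}$$

with $\lambda,\gamma>0$. Its exponential convergence under quadratic growth of $L$ is established in [3], [4]. For strongly convex $L$, the exact worst-case exponent is determined in [5].

*Nesterov's method* is modeled in [6] by an equation with vanishing friction, whose rate is $1/t^2$. The model of [7] also evaluates the gradient at an extrapolated point. In the scaling of [1], it reads

$$\ddot\xi+\frac{3}{t+2}\dot\xi+\frac{\zeta^2}{M}\nabla L\Big(\xi+\frac{t-1}{t+2}\dot\xi\Big)=0, \tag{2}$$

where $\zeta>0$ and $M$ is a Lipschitz constant of $\nabla L$. Vanishing friction can prevent convergence from being uniform [8].

Following the uniting strategy of [9], Hustig-Schultz and Sanfelice [1] use (2) far from the minimizer and (1) near it. Their main theorem asserts uniform global asymptotic stability (UGAS), together with a rate for each phase. Their proof, the only one we know, analyzes the two methods separately. It uses three Lyapunov functions, hybrid Lyapunov theorems, an invariance principle, a theorem that upgrades asymptotic stability to uniform asymptotic stability, and a case analysis by contradiction.

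### 1.2 Contributions

1) *One inequality for both methods.* Lemma 4.1 applies to (1) and (2), and both rates follow by integrating it.

2) *UGAS from one estimate.* A solution has at most three intervals of flow. Multiplying their estimates bounds the error and the time spent in Nesterov's mode at once. No stability theorem for hybrid systems and no result of [1] is used.

3) *Necessary corrections.* The statement in [1] is false in three respects (Section 3). Theorem 2.4 corrects them without adding hypotheses on $L$ or on the parameters. Remark 2.5 and Section 5 recover the printed conclusions under explicit conditions. These parts and the examples are not needed for the proof.

The ingredients have earlier sources. Without extrapolation, Lemma 4.1 is the computation in [10, Lemmas 2.1 and 2.2], which goes back to Alvarez [11]. The convexity step for the extrapolated gradient, and the need to treat $t<1$ separately, are in [7, Appendix A]. The function $W$ below is that of [6], [7], and $P$ belongs to the family used in [3], [4]. The separation of the switching sets comes from [1]. What we add is the joint derivation, the resulting constants, the direct proof of uniformity, and the corrections.

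### 1.3 Notation

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\overline S$ for the closure of $S$, and $|x|_S$ for the distance from $x$ to $S$. A function is of class $\mathcal K_\infty$ if it is continuous, strictly increasing, unbounded, and zero at zero.

## 2 Uniting Optimization Algorithm

### 2.1 Modeling

The hypotheses on $L$ are those of [1], and they are in force throughout.

**Assumption 2.1.** The function $L:\mathbb R^n\to\mathbb R$ is $\mathcal C^1$ and convex, with unique minimizer $z_1^*$ and minimum $L^*$. Its gradient is Lipschitz with constant $M>0$. For some $\alpha>0$ and all $z_1$, we have $L(z_1)-L^*\ge\alpha|z_1-z_1^*|^2$.

The hybrid system $\mathcal H$ has state $x=(z,q,\tau)$, where $z=(z_1,z_2)\in\mathbb R^{2n}$, $q\in\{0,1\}$, and $\tau\ge0$. It flows according to $\dot z_1=z_2$, $\dot q=0$, $\dot\tau=q$, and

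$$\dot z_2=\begin{cases}-\lambda z_2-\gamma\nabla L(z_1), & q=0,\\[1mm] -\dfrac{3}{\tau+2}z_2-\dfrac{\zeta^2}{M}\nabla L\Big(z_1+\dfrac{\tau-1}{\tau+2}z_2\Big), & q=1.\end{cases}$$

It jumps according to $(z,q,\tau)^+=(z,1-q,0)$. Flows are allowed in $C_0\cup C_1$ and jumps in $D_0\cup D_1$, where

$$\begin{aligned}
C_0&=\mathcal U\times\{0\}\times\{0\}, & C_1&=\overline{\mathbb R^{2n}\setminus\mathcal T_{1,0}}\times\{1\}\times\mathbb R_{\ge0},\\
D_0&=\mathcal T_{0,1}\times\{0\}\times\{0\}, & D_1&=\mathcal T_{1,0}\times\{1\}\times\mathbb R_{\ge0}.
\end{aligned}$$

Solutions start in the union of these sets and are indexed by time $t$ and jump count $j$, as in [12]. A solution is *maximal* if it cannot be extended, and *complete* if its domain is unbounded. We write $\mathcal H_0$ and $\mathcal H_1$ for the unconstrained flows with $q=0$ and $q=1$.

### 2.2 Design of the Hybrid Algorithm

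As in [1], fix $0<\varepsilon_{1,0}<\varepsilon_0$ and $0<c_{1,0}<c_0$, and put

$$\tilde c_0=\alpha\varepsilon_0,\quad \tilde c_{1,0}=\alpha\varepsilon_{1,0},\quad d_0=c_0-\frac{\gamma\tilde c_0^2}{\alpha},\quad d_{1,0}=c_{1,0}-\varepsilon_{1,0}^2-\frac{\zeta^2\tilde c_{1,0}^2}{M\alpha}.$$

These are required to satisfy $0<d_{1,0}<d_0$. Any values $0<\tilde c_{1,0}<\tilde c_0$ and $d_{1,0}>0$ can be realized by taking $c_0$ large. Define

$$\begin{aligned}
\mathcal U_0&=\{z:|\nabla L(z_1)|\le\tilde c_0,\ \tfrac12|z_2|^2\le d_0\},\\
\mathcal T_{1,0}&=\{z:|\nabla L(z_1)|\le\tilde c_{1,0},\ |z_2|^2\le d_{1,0}\},\\
\mathcal T_{0,1}&=\{z:\tfrac{\gamma\alpha}{M^2}|\nabla L(z_1)|^2+\tfrac12|z_2|^2\ge c_0\}.
\end{aligned}$$

We let $\mathcal U$ be any closed set containing $\mathcal U_0$. In [1], $\mathcal U=\mathcal U_0$, and [1, Proposition 2.9] asserts the covering property

$$\mathcal U\cup\mathcal T_{0,1}=\mathbb R^{2n}. \tag{3}$$

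This property fails for $\mathcal U_0$ (Example 3.1). It holds for $\mathcal U=\overline{\mathbb R^{2n}\setminus\mathcal T_{0,1}}$, a choice that needs no additional measurements.

**Lemma 2.2 (Separation).** *The function $V_0(z)=\gamma(L(z_1)-L^*)+\frac12|z_2|^2$ satisfies $V_0<c_0$ on $\mathcal T_{1,0}$ and $V_0\ge c_0$ on $\mathcal T_{0,1}$.*

*Proof.* Let $\rho=|z_1-z_1^*|$. Assumption 2.1 gives $\alpha\rho^2\le L(z_1)-L^*\le|\nabla L(z_1)|\rho$ and $|\nabla L(z_1)|\le M\rho$. Hence

$$\frac{\alpha}{M^2}|\nabla L(z_1)|^2\le L(z_1)-L^*\le\frac1\alpha|\nabla L(z_1)|^2. \tag{4}$$

The first inequality settles $\mathcal T_{0,1}$. On $\mathcal T_{1,0}$, the second gives $V_0<\gamma\tilde c_0^2/\alpha+d_0=c_0$. ∎

### 2.3 Existence of Solutions to $\mathcal H$

**Lemma 2.3.** *A maximal solution that is not complete ends with $q=0$. Under (3), there is no such solution.*

*Proof.* Both flows are globally Lipschitz in $z$, and the flow sets are closed. So an incomplete maximal solution has a final point, which lies outside the closed jump set. If $q=1$ there, or if (3) holds, then all nearby values of $z$ belong to the flow set of the current mode. The solution could then flow further, a contradiction. ∎

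### 2.4 Main Result

Let $\mathcal A=\{z_1^*\}\times\{0\}\times\{0\}\times\{0\}$. Following [12], $\mathcal A$ is *uniformly globally pre-asymptotically stable* (UGpAS) if two conditions hold:

- there is $\chi\in\mathcal K_\infty$ such that $|x(t,j)|_{\mathcal A}\le\chi(|x(0,0)|_{\mathcal A})$ along every solution;
- for all $R,\varepsilon>0$ there is $T$ such that $|x(0,0)|_{\mathcal A}\le R$ and $t+j\ge T$ imply $|x(t,j)|_{\mathcal A}\le\varepsilon$.

It is UGAS if, in addition, all maximal solutions are complete.

**Theorem 2.4 (UGAS of $\mathcal A$ for $\mathcal H$).** *Let $L$ satisfy Assumption 2.1, let $\zeta,\lambda,\gamma>0$, and let the sets be as in Section 2.2. Define $c$ and $r$ by*

$$c=(1+\zeta^2)e^{\zeta^2/2},\qquad \frac1r=\frac{3}{2\lambda}+\frac{\lambda}{2\alpha\gamma}. \tag{5}$$

*Then $\mathcal A$ is UGpAS for $\mathcal H$, and it is UGAS under (3). Each maximal solution from $C_1$ with $\tau(0,0)=0$ has the following properties.*

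1) *Its domain is $([0,t_1]\times\{0\})\cup(I^1\times\{1\})$ for some finite $t_1\ge0$. Under (3), $I^1=[t_1,\infty)$.*

2) *For $t\in[0,t_1]$,*
$$L(z_1(t,0))-L^*\le\frac{4cM}{\zeta^2(t+2)^2}\big(|z_1(0,0)-z_1^*|^2+|z_2(0,0)|^2\big).$$

3) *For $t\in I^1$, $L(z_1(t,1))-L^*=\mathcal O(e^{-rt})$.*

**Remark 2.5 (Comparison with [1]).** The printed theorem differs in three places.

(a) It claims UGAS and $I^1=[t_1,\infty)$ for $\mathcal U=\mathcal U_0$. We obtain both under (3), the property that its proof relies on. Section 5 obtains the second for $\mathcal U_0$ when $\lambda$ is large.

(b) Its constant in item 2 is $c_{\rm pr}=(1+\zeta^2)\exp\sqrt{13/4+\zeta^4/M}$. We have $c\le c_{\rm pr}$ exactly when $\zeta^4(M-4)\le13M$, for instance whenever $M\le4$. The bound always holds if $\zeta^4/M$ is replaced by $\zeta^4$ in $c_{\rm pr}$.

(c) Its exponent in item 3 is $(1-m)\psi$, where $m\in(0,1)$ and $\psi=m\alpha\gamma/\lambda<\lambda$. By (5),

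$$\frac{(1-m)\psi}{r}=\frac{1-m}{2}\Big(\frac{3\psi}{\lambda}+m\Big).$$

This ratio is at most $1$ when $\psi\le2\lambda/3$, so the printed rate always holds for all sufficiently small $m$. If $\lambda^2\ge\alpha\gamma/2$, the ratio is at most $\frac72m(1-m)<1$, so the printed rate holds for every $m$.

## 3 Examples

The following examples show that none of the three differences can simply be removed.

**Example 3.1 (The flow set).** Let $\mathcal U=\mathcal U_0$, with arbitrary data. Choose a point $z_1$ farthest from $z_1^*$ in the compact set $\{|\nabla L|\le\tilde c_0\}$. Let $z_2$ be a small positive multiple of $z_1-z_1^*$. From $(z,0,0)\in C_0$, the flow leaves $\mathcal U_0$ immediately. No jump is possible, since $V_0(z)<c_0$ by (4). Thus some maximal solution is always incomplete, and (3) fails.

Solutions from $C_1$ can also stop. Take $L(\xi)=\xi^2/2$ on $\mathbb R$, with $\alpha=\frac12$, $M=\gamma=\zeta=1$, $\lambda=2$, $\tilde c_{1,0}=\frac12$, $\tilde c_0=1$, $d_{1,0}=9$, and $c_0=20$. Start at $z=(0,3)$, $q=1$, $\tau=0$, which lies in $C_1\cap D_1$, and jump. Afterwards $z_1(t,1)=3te^{-t}$ and $V_0\le9/2<c_0$. Since $3/e>1$, the solution stops at the boundary of $\mathcal U_0$ before $t=1$.

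**Example 3.2 (The constant).** Take $L(\xi)=M\xi^2/2$ on $\mathbb R$, with $\zeta^2=498$, $M=\zeta^4$, and $d_{1,0}=\frac12$. Start at $z=(0,1)$, $q=1$, $\tau=0$. For $t\le\frac14$, the extrapolation coefficient is at most $-\frac13$. As long as $z_2$ is nondecreasing on this interval, we have $0\le z_1\le z_2/4$, and hence

$$\dot z_2\ge\Big(\frac{\zeta^2}{3}-\frac32-\frac{\zeta^2}{4}\Big)z_2=40z_2>0.$$

By continuity, this persists up to $t=\frac14$, and no jump occurs. Therefore $z_1(\frac14,0)\ge(e^{10}-1)/40>500$. The printed bound would give $z_1(\frac14,0)^2\le2c_{\rm pr}/\zeta^2<16$.

**Example 3.3 (The exponent).** Spiral trajectories that slow down (1) are constructed in [5, Theorem 3.1]. Here is an explicit planar one. Let $k=100$, write $\xi=\rho e^{i\theta}\in\mathbb C=\mathbb R^2$, and set

$$L(\xi)=\frac{\rho^2}{2}\Big(1-\frac{\sin\varphi}{k^2}\Big),\qquad \varphi=\theta+k\ln\rho,\qquad L(0)=0.$$

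In the orthonormal polar frame, the Hessian of $\rho^2\sin\varphi$ is the imaginary part of

$$(1+ik)e^{i\varphi}\begin{pmatrix}2+ik&i\\ i&1\end{pmatrix}.$$

Its norm is at most $\sqrt{(1+k^2)(7+k^2)}<2k^2$. So $0\preceq\nabla^2L\preceq2I$ away from the origin, and $\nabla L$ is continuous at the origin. Thus Assumption 2.1 holds with $M=2$ and $\alpha=\frac14$.

Along $\xi(t)=e^{(-1+ik)t}$ we have $\varphi=0$ and $\nabla L(\xi)=\big(1-\frac1{2k}-\frac{i}{2k^2}\big)\xi$. Substitution shows that this curve solves (1) for

$$\lambda=2+\eta,\qquad\gamma=2k^3\eta,\qquad\eta=\frac{k^2+1}{2k^3-k^2-1}\in(0.005,\,0.006).$$

Choose $m$ so that $\psi=2.005<\lambda$. Since $\alpha\gamma>2500$, we have $m<1/500$, and so $(1-m)\psi>2$. Yet $L(\xi(t))=\frac12e^{-2t}$.

With $\tilde c_{1,0}=1$ and $d_{1,0}=1+k^2$, the curve starts on the boundary of $\mathcal T_{1,0}$ and stays in $\mathcal T_{1,0}\subset\mathcal U_0$. It is therefore a solution of $\mathcal H$ from $C_1$ that jumps at $t=0$, and it violates the printed item 3 for this $m$.

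## 4 Proof of Theorem 2.4

Translate so that $z_1^*=0$ and $L^*=0$, and write $z=(\xi,v)$. Both flows have the form

$$\dot\xi=v,\qquad \dot v=-av-\nabla f(\xi+\beta v). \tag{6}$$

For $\mathcal H_0$, we have $(f,a,\beta)=(\gamma L,\lambda,0)$. For $\mathcal H_1$, we have $(f,a,\beta)=(\zeta^2L/M,\ 3/s,\ 1-3/s)$, where $s=\tau+2$. Put

$$E=f(\xi)+\tfrac12|v|^2,\qquad h=\tfrac12|\xi|^2,\qquad \Delta=\langle\nabla f(\xi+\beta v)-\nabla f(\xi),v\rangle.$$

**Lemma 4.1.** *Along (6), $\dot E=-a|v|^2-\Delta$ and*

$$\frac{3}{2a}\dot E+E+\ddot h+a\dot h\le-\Big(\frac{3}{2a}-\beta\Big)\Delta. \tag{7}$$

*Proof.* The identity follows by differentiation. With $y=\xi+\beta v$, two applications of convexity give

$$f(\xi)\le f(y)-\beta\langle\nabla f(\xi),v\rangle\le\langle\nabla f(y),y\rangle-\beta\langle\nabla f(\xi),v\rangle=\langle\nabla f(y),\xi\rangle+\beta\Delta.$$

Hence $\ddot h+a\dot h=|v|^2-\langle\nabla f(y),\xi\rangle\le\frac32|v|^2-E+\beta\Delta$. Now substitute $|v|^2=-(\dot E+\Delta)/a$. ∎

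### 4.1 Properties of $\mathcal H_0$

**Proposition 4.2.** *Along $\mathcal H_0$, the function $V_0$ is nonincreasing and $|z(t)|\le K_0e^{-rt/2}|z(0)|$, with $K_0$ independent of the solution.*

*Proof.* Here $E=V_0$ and $\Delta=0$, so $V_0$ is nonincreasing. Let

$$P=\frac{3}{2\lambda}E+\dot h+(\lambda-r)h.$$

Quadratic growth gives $h\le f/(2\alpha\gamma)\le E/(2\alpha\gamma)$. Hence $\frac{3}{2\lambda}E+\lambda h\le E/r$ by (5), and (7) yields

$$\dot P\le-E-r\dot h\le-r(P+rh)\le-rP.$$

Also $\dot h+\lambda h\ge-|v|^2/(2\lambda)$, and $rh\le f/\lambda$ because $r\le2\alpha\gamma/\lambda$. Thus

$$P\ge\frac{E}{2\lambda}\ge\frac{\min\{\alpha\gamma,1/2\}}{2\lambda}|z|^2.$$

Since $P$ is also at most a constant times $|z|^2$, the claim follows. ∎

### 4.2 Properties of $\mathcal H_1$

**Proposition 4.3.** *Along $\mathcal H_1$, from any initial value $s_0=\tau(0)+2$,*

$$W:=s^2f(\xi)+\tfrac12|2\xi+sv|^2\le c\,s_0^2|z(0)|^2. \tag{8}$$

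*Consequently $|z(t)|\le K_1|z(0)|/(1+t/s_0)$, with $K_1$ independent of the solution.*

*Proof.* Since $W=s^2E+2s\dot h+4h$, multiplying (7) by $2s$ gives

$$\dot W\le-(s^2-2s+6)\Delta.$$

For $\tau\ge1$ we have $\beta\ge0$, so $\Delta\ge0$ by monotonicity of $\nabla f$. For $\tau<1$ we have $0<s^2-2s+6\le9$ and $|\Delta|\le\zeta^2|\beta||v|^2\le2\zeta^2|\beta|E$. Therefore $J(t)=\int_0^t\max\{-\Delta,0\}$ satisfies

$$W\le W(0)+9J,\qquad E\le E(0)+J,\qquad \dot J\le2\zeta^2\max\{-\beta,0\}\,(E(0)+J).$$

Now $2\int_0^1\frac{1-\tau}{\tau+2}\,d\tau=6\ln\frac32-2<\frac49$. Grönwall's inequality and convexity of the exponential then give

$$9J\le9(e^{4\zeta^2/9}-1)E(0)\le8(e^{\zeta^2/2}-1)E(0).$$

Since $f(\xi)\le\zeta^2|\xi|^2/2$ and $s_0\ge2$, both $W(0)$ and $8E(0)$ are at most $(1+\zeta^2)s_0^2|z(0)|^2$. This proves (8).

Finally, quadratic growth gives $s|\xi|\le\sqrt{MW/(\alpha\zeta^2)}$, and $s|v|\le\sqrt{2W}+s|\xi|$ because $s\ge2$. So $s|z|$ is at most a constant times $\sqrt W$. Since $s=s_0+t$, the last claim follows from (8). ∎

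### 4.3 Uniform Global Asymptotic Stability of $\mathcal A$ for $\mathcal H$

After a jump from $D_1$, Lemma 2.2 gives $V_0<c_0$. Since $V_0$ is then nonincreasing, the solution never reaches $D_0$. Thus a jump from $D_1$ is the last jump, and every solution has at most three intervals of flow.

Let $R=|x(0,0)|_{\mathcal A}$ and $\sigma=R+2$. Each interval of flow begins with $\tau+2\le\sigma$. By Propositions 4.2 and 4.3, flowing for time $\ell$ from the start of an interval multiplies $|z|$ by at most $K/(1+\ell/\sigma)$. Here $K\ge1$ is independent of the solution; for $q=0$ we use that $(1+\ell/2)e^{-r\ell/2}$ is bounded. Jumps do not change $z$, and $\prod_i(1+\ell_i/\sigma)\ge1+\sum_i\ell_i/\sigma$. Hence

$$|z(t,j)|\le\frac{B(R)}{R+2+t},\qquad B(R):=K^3R(R+2). \tag{9}$$

Fix $\delta>0$ such that $\{|z|<\delta\}\subset\mathcal T_{1,0}$. Suppose that $q(t,j)=1$ and $(t,j)\ne(0,0)$. The solution has either just jumped from $D_0$ or been flowing in $C_1$. In both cases $|z(t,j)|\ge\delta$. So (9) gives

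$$q(t,j)+\tau(t,j)\le R+2+t\le B(R)/\delta. \tag{10}$$

When $q=0$, we have $\tau=0$. Since $R\le B(R)$, estimates (9) and (10) show that

$$|x(t,j)|_{\mathcal A}\le(1+1/\delta)B(R)\quad\text{for all }(t,j).$$

For $t>B(R)/\delta$, estimate (10) forces $q=\tau=0$, so that $|x(t,j)|_{\mathcal A}\le B(R)/t$. As $B\in\mathcal K_\infty$ and $j\le2$, the set $\mathcal A$ is UGpAS. Under (3), it is UGAS by Lemma 2.3.

### 4.4 Convergence Rate of $\mathcal H$

A maximal solution from $C_1$ cannot keep $q=1$ forever, by (10). It cannot end with $q=1$, by Lemma 2.3. So it jumps from $D_1$, and this is its only jump. Together with Lemma 2.3, this proves item 1.

Item 2 is (8) with $s_0=2$ and $s=t+2$. Item 3 follows from Proposition 4.2, applied from time $t_1$, and $L(\xi)\le M|\xi|^2/2$. ∎

## 5 Extensions

When the friction is large, as [1] intends, solutions from $C_1$ are complete even without enlarging $\mathcal U_0$.

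**Proposition 5.1.** *Let $\mathcal U=\mathcal U_0$ and $b=(2\gamma\tilde c_{1,0}^2/\alpha+d_{1,0})^{1/2}$. If*

$$\lambda\ge\max\Big\{\sqrt{\gamma M},\ \frac{5Mb}{2(\tilde c_0-\tilde c_{1,0})},\ \frac{\gamma\tilde c_0}{\sqrt{2d_0}}\Big\}, \tag{11}$$

*then $I^1=[t_1,\infty)$ in Theorem 2.4. If also $\zeta^4(M-4)\le13M$, then items 1–3 hold exactly as printed in [1].*

*Proof.* We show that solutions of $\mathcal H_0$ from $\mathcal T_{1,0}$ stay in $\mathcal U_0$. By (4), $V_0\le b^2/2$ initially. Since $\dot V_0=-\lambda|v|^2$, we get $|v|\le b$ and $\int_0^\infty|v|^2\le b^2/(2\lambda)$.

Put $p=\xi+v/\lambda$ and $g=\nabla L(p)$. Then $\dot p=-(\gamma/\lambda)\nabla L(\xi)$ and $|g-\nabla L(\xi)|\le M|v|/\lambda$. A convex function with $M$-Lipschitz gradient satisfies

$$\langle\nabla L(u)-\nabla L(w),u-w\rangle\ge|\nabla L(u)-\nabla L(w)|^2/M$$

for all $u,w$ [13, Theorem 2.1.5]. As $g$ is locally Lipschitz in time, $\langle\dot g,\dot p\rangle\ge|\dot g|^2/M$ almost everywhere. Hence

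$$\langle\dot g,g\rangle\le-\frac{\lambda}{\gamma M}|\dot g|^2+\frac M\lambda|\dot g||v|\le\frac{\gamma M^3}{4\lambda^3}|v|^2.$$

Integrating and using $\lambda^2\ge\gamma M$ gives $|g|\le|g(0)|+Mb/(2\lambda)$. Therefore

$$|\nabla L(\xi)|\le\tilde c_{1,0}+\frac{5Mb}{2\lambda}\le\tilde c_0.$$

Variation of constants now gives $|v|\le\max\{|v(0)|,\gamma\tilde c_0/\lambda\}\le\sqrt{2d_0}$. So the solution stays in $\mathcal U_0$.

The last assertion follows from Remark 2.5, since $\alpha\le M/2$ and (11) imply $\lambda^2\ge\alpha\gamma/2$. ∎

The examples in [1] use $M=2$, $\alpha=1$, $\gamma=2/3$, $\tilde c_0=10$, and $\tilde c_{1,0}=5$. They have either $\lambda=200$ and $b<182$, or $\lambda=40$ and $b<37$. All of them satisfy both conditions of Proposition 5.1.

## 6 Conclusion

The stability and the rates of the uniting algorithm follow from inequality (7) and the product estimate (9). For the algorithm as printed, the minimizer is always uniformly globally pre-asymptotically stable. Completeness of all maximal solutions requires a larger flow set. The constant and exponent in (5) are valid for every tuning, although we do not claim that they are optimal.
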